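# Robust Estimation of Laplacian Constrained Gaussian Graphical Models with Corrupted Nodes and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust methods for learning a graph from vector data guard against outlying samples, but in many applications the nodes can be wrong too. We study Laplacian constrained Gaussian graphical models when an adversary overwrites $k$ of the $p$ nodes and $b$ of the $n$ samples. Corrupted nodes alone require no trimming. On every data set, they move the maximum likelihood law of the other nodes by at most $k$ in unnormalized symmetrized Stein loss, and this bound is attained. The two kinds of outliers compound: bounded error can be guaranteed if and only if $n>(k+2)b$. A convex estimator that trims each pair of nodes separately reaches this threshold. Away from the threshold, and for $k<p/2$, its loss per node on every connected graph is $O\big(\sqrt{\log p/n}+(b/n)\log(n/b)+k/p\big)$. The dependence on $k$ is optimal.

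## 1. Introduction

Many learning methods need a graph that describes which objects are related, and this graph must often be inferred from measurements. A standard approach is to fit a Laplacian Constrained Gaussian Graphical Model (LCGGM), that is, a Gaussian law whose precision matrix is a graph Laplacian (Egilmez et al., 2017; Ying et al., 2020). The constraint is a strong regularizer. The maximum likelihood estimator (MLE) exists from a single sample (Ying et al., 2021), and its symmetrized Stein loss is $O(\sqrt{\log p/n})$ on every graph (Pavez, 2022). Soloff et al. (2020) proved the corresponding rate for M-matrices.

Work on robustness has concentrated on outlying samples, which are rows of the data matrix (Yang & Lozano, 2015; Chen et al., 2018). For LCGGMs, Vargas Vieyra (2022) proposed a trimmed likelihood with a nonconvex penalty, and analyzed it for outliers of bounded size in proportion at most $1/\sqrt n$. Cellwise methods allow scattered bad entries, but their guarantees limit the contamination of each column (Öllerer & Croux, 2015; Loh & Tan, 2018; Raymaekers & Rousseeuw, 2023). Entirely corrupted nodes have been studied when a random graph is observed directly (Acharya et al., 2022; Liu & Moitra, 2022). We know of no such results for LCGGMs.

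The real data experiment of Vargas Vieyra (2022) shows why they are needed. There the nodes are 98 patients and the samples are 32 features. Trimming removes features, whereas a wrong medical record is a column. This raises a question: *how much can corrupted nodes distort what is learned about the other nodes, and can trimming still protect against corrupted samples when they are present?*

In this work we answer both parts. The MLE has a sharp, data-independent stability to corrupted nodes (Theorem 3.2). However, one corrupted node and one corrupted sample break the trimmed likelihood (Section 4). We find the exact limit of what any method can tolerate, and reach it by trimming each pair separately (Theorem 3.4). We then bound the error of this method and show that its dependence on the number of corrupted nodes is optimal (Theorems 3.6 and 3.7). None of the results assumes sparsity, a bounded condition number or bounded outliers.

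## 2. Background and Setting

We first recall some facts about Laplacians, and then define the contamination model and the loss.

### 2.1. Graph Laplacian

Let $V$ be a set of $p$ nodes. For a pair $e=\{u,v\}$ and a vector $x$, write $\nabla_ex=x_u-x_v$. For a matrix $X$ with columns $X_u\in\mathbb R^n$, write $\nabla_eX=X_u-X_v$. The sign will not matter.

Weights $w\ge0$ define the Laplacian $L=\mathcal Lw$ by $x^\top Lx=\sum_ew_e(\nabla_ex)^2$. Graphs are connected unless stated otherwise. The effective resistance $R_e(L)$ is the variance of $\nabla_ey$ for $y\sim\mathcal N(0,L^+)$. Both $R$ and $\sqrt R$ are metrics (Klein & Randić, 1993). For any Laplacian $L'$,

$$\operatorname{Tr}(LL'^+)=\sum_ew_eR_e(L'),\qquad\text{and in particular}\qquad\sum_ew_eR_e(L)=p-1.\tag{1}$$

Let $U\subseteq V$ have at least two nodes and let $Z=V\setminus U$. The *Kron reduction* $L^U=L_{UU}-L_{UZ}L_{ZZ}^{-1}L_{ZU}$ satisfies

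$$x^\top L^Ux=\min\{\tilde x^\top L\tilde x:\ \tilde x|_U=x\}.\tag{2}$$

It is the Laplacian of a connected graph on $U$, and it preserves effective resistances within $U$ (Dörfler & Bullo, 2013). It therefore describes the marginal law of the differences on $U$. We denote its weights by $w^U$. Reduction does not increase diagonal entries, so $\|w^U\|_1\le\|w\|_1$.

### 2.2. Problem setup

Let $L_\star=\mathcal Lw_\star$ be the true Laplacian, with resistances $R^\star_e$. Let $Y\in\mathbb R^{n\times p}$ have independent rows with law $\mathcal N(0,L_\star^+)$.

A possibly randomized adversary sees $Y$. It chooses a set $B$ of at most $b<n$ bad samples and a set $Z$ of $k\le p-2$ bad nodes. Put $U=V\setminus Z$ and $q=|U|-1=p-k-1$. The adversary then reveals any matrix $X$ such that

$$(\nabla_eX)_i=(\nabla_eY)_i\qquad\text{for all }e\subseteq U,\ i\notin B.$$

As in the Laplacian likelihood, only differences within a sample carry information.

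An estimator sees $X$, but neither $B$ nor $Z$, and returns a Laplacian $\hat L$ on $V$. We judge it by the law that it assigns to the good nodes. For Laplacians $L,L'$ on $U$, let $\nu_1,\dots,\nu_q$ be the nonzero eigenvalues of $LL'^+$, and set

$$\Delta(L,L')=\operatorname{Tr}(LL'^+)+\operatorname{Tr}(L'L^+)-2q=\sum_j\varphi(\nu_j),\qquad\varphi(t)=t+\frac1t-2.$$

Our loss is $\Delta_U=\Delta(\hat L^U,L_\star^U)$. The symmetrized Stein loss is $\Delta_U/(2q)$. If $\Delta_U\le K$, then all $\nu_j$ lie in $[1/(K+2),K+2]$, and hence

$$\frac1{K+2}\le\frac{R_e(\hat L)}{R_e^\star}\le K+2\qquad\text{for all }e\subseteq U.\tag{3}$$

The *breakdown probability* of an estimator is $\lim_{K\to\infty}\sup P(\Delta_U>K)$, where the supremum is over $L_\star$ and the adversary. Throughout, $C$ denotes a universal constant whose value may change.

## 3. Robust Estimation with Corrupted Nodes and Samples

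We describe the estimator, and then state its guarantees and the corresponding lower bounds.

### 3.1. Proposed Method

For $x\in\mathbb R^n$, define the trimmed mean square

$$T_m(x)=\min_{|A|\le m}\ \frac1n\sum_{i\notin A}x_i^2.$$

Let $d_e=T_b(\nabla_eX)$, so that each pair discards its own $b$ samples. Any $d_e$ that vanishes is replaced by an arbitrary positive number. If $n>2b$, this almost surely does not happen for $e\subseteq U$. With $J=\mathbf 1\mathbf 1^\top/p$, we solve

$$\min_{w\ge0}\ -\log\det(\mathcal Lw+J)+\sum_ew_ed_e+\sum_er_\lambda(w_e).\tag{4}$$

Inserting robust pairwise statistics into a likelihood is a familiar device for cellwise outliers (Öllerer & Croux, 2015; Loh & Tan, 2018). The difficulty here is that the statistics involving a bad node estimate nothing.

> **Algorithm 1** Pairwise Trimmed LCGGM Learning
>
> **Input:** $X$, $b$, $\lambda$
> 1. For each pair $e$, compute $d_e$ by discarding the $b$ largest squared entries of $\nabla_eX$.
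> 2. Find a stationary point $\hat w$ of (4).
> 3. Return $\hat L=\mathcal L\hat w$.

The algorithm does not use $k$ and does not try to locate $Z$.

**Choice of regularization function.** We allow any continuously differentiable $r_\lambda$ on $[0,\infty)$ with $r_\lambda(0)=0$ and $0\le r_\lambda'\le\lambda$. This includes MCP and SCAD. A minimizer of (4) exists because all $d_e$ are positive and the determinant is a polynomial in $w$. For $\lambda=0$ the problem is strictly convex, and for $\lambda=b=0$ it defines the MLE.

### 3.2. Theoretical Analysis

Stationarity means that $R_e(\hat L)\le d_e+r_\lambda'(\hat w_e)$, with equality when $\hat w_e>0$. By (1), every stationary point satisfies

$$R_e(\hat L)\le d_e+\lambda\quad\text{for all }e,\qquad\sum_e\hat w_ed_e\le p-1.\tag{5}$$

Our main tool is a version of the Dirichlet principle (2) that survives trimming.

**Lemma 3.1.** *Let $w$ be the weights of a connected graph on $V$, and let $|V\setminus U|=k$. For every matrix $X$ and every integer $b\ge0$,*

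$$\sum_ew_e\,T_b(\nabla_eX)\ \ge\ \sum_{e\subseteq U}w^U_e\,T_{(k+1)b}(\nabla_eX).$$

Appendix C gives the proof. Its first consequence needs no statistical model.

**Theorem 3.2.** *Let $X$ be any matrix with distinct columns. Let $\hat L$ be the MLE computed from all columns, and let $\tilde L$ be the MLE computed from the columns in $U$. Then*

$$\Delta(\hat L^U,\tilde L)\le k.$$

*For every $k$ there is a data set for which equality holds.*

*Proof.* Apply (1) and (5) to both fits, and use Lemma 3.1 with $b=0$:

$$\operatorname{Tr}\big(\tilde L(\hat L^U)^+\big)=\sum_{e\subseteq U}\tilde w_eR_e(\hat L)\le\sum_{e\subseteq U}\tilde w_ed_e\le q,$$

$$\operatorname{Tr}\big(\hat L^U\tilde L^+\big)=\sum_{e\subseteq U}\hat w_e^UR_e(\tilde L)\le\sum_{e\subseteq U}\hat w^U_ed_e\le\sum_e\hat w_ed_e\le q+k.$$

Adding gives the bound. Section 4 exhibits the case of equality. □

For example, inserting one arbitrary node changes no fitted resistance by more than a factor of 3, whatever the size of the graph.

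We now allow bad samples as well. A superscript $\circ$ means that the rows in $B$ have been set to zero. Thus

$$T_m(x)\ge T_m(x^\circ)\ge T_{m+b}(x).\tag{6}$$

**Lemma 3.3.** *Suppose $n>(k+2)b$. Let $\rho_-=\min_eT_{(k+2)b}(\nabla_eY)/R^\star_e$ and $\rho_+=\max_eT_0(\nabla_eY)/R^\star_e$. Almost surely, every stationary point satisfies*

$$\operatorname{Tr}\big(\hat L^U(L^U_\star)^+\big)\le\frac{p-1}{\rho_-},\qquad\operatorname{Tr}\big(L_\star^U(\hat L^U)^+\big)\le\rho_+q+\lambda\|w_\star\|_1.$$

*Proof.* By (5), (6) and Lemma 3.1 applied to $X^\circ$,

$$p-1\ge\sum_e\hat w_eT_b(\nabla_eX^\circ)\ge\sum_{e\subseteq U}\hat w_e^UT_{(k+2)b}(\nabla_eY)\ge\rho_-\sum_{e\subseteq U}\hat w^U_eR^\star_e.$$

This is the first bound. For $e\subseteq U$, discarding $B$ shows that $d_e\le T_0(\nabla_eY)$. Hence $R_e(\hat L)\le\rho_+R^\star_e+\lambda$. Summing against the weights of $L_\star^U$ gives the second bound. □

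The condition in this lemma is the exact limit for all methods.

**Theorem 3.4.**

*(a) If $n>(k+2)b$, then Algorithm 1 with $\lambda=0$ has breakdown probability $0$.*

*(b) If $n\le(k+2)b$, then every estimator has breakdown probability at least $1/\lceil n/b\rceil$. Fitting a single uniformly chosen sample gives breakdown probability at most $b/n$.*

Part (a) follows from Lemma 3.3. Each $\nabla_eY/\sqrt{R_e^\star}$ is a standard Gaussian vector, so a union bound controls $\rho_+$ and $1/\rho_-$ in probability, uniformly in $L_\star$. Part (b) is proved in Appendix D.

Thus $k$ bad nodes lower the tolerable fraction of bad samples from $1/2$ to $1/(k+2)$, however large $p$ is. Beyond this threshold, when $b$ divides $n$, no method breaks down less often than one that trusts a random sample.

For error rates we ask for some distance from the threshold.

**Assumption 3.5.** For some $\gamma\in(0,1]$, we have $(k+2)b\le(1-\gamma)n$ and $n\ge256\gamma^{-2}\log p$.

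**Theorem 3.6.** *Let*

$$\eta=\sqrt{\frac{\log p}n}+\frac bn\log\frac nb,$$

*where the last term is $0$ if $b=0$. Under Assumption 3.5, with probability at least $1-p^{-3}$, every stationary point of (4) satisfies*

$$\Delta_U\le C\gamma^{-3}\big(k+\eta q+\lambda\|w_\star\|_1\big).$$

*If $k>q$ and $\lambda=0$, then on the same event the rescaled estimator $\sqrt{q/k}\,\hat L$ has loss at most $C\gamma^{-3}\sqrt{kq}$.*

Appendix B gives the proof. Lemma 3.3 alone would give only $\Delta_U=O(p)$ when $kb$ is a constant fraction of $n$. The improvement comes from showing that the interaction between bad nodes and bad samples is confined to a matrix of rank at most $k$. For $k=b=\lambda=0$ we recover the rate of Pavez (2022). Our use of the optimality conditions follows that paper and Soloff et al. (2020).

The dependence on $k$ is optimal over its whole range, even with unlimited clean samples.

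**Theorem 3.7.** *Let $k\ge1$, $b=0$, and let $n$ be arbitrary. For every estimator that returns a Laplacian, there are $L_\star$ and an adversary such that*

$$\Delta_U\ge\tfrac1{68}\min\{k,\sqrt{kq}\}$$

*with probability at least $1/(5p)$. If $k\le q$, the probability is at least $1/15$.*

This is proved in Appendix D. We do not claim that the factor $\gamma^{-3}$ or the term $(b/n)\log(n/b)$ in Theorem 3.6 is optimal. Our guarantees concern the fitted law of the good nodes, and do not assert recovery of the edge set.

## 4. Examples

We illustrate the results with exact calculations in place of simulations.

**Equality in Theorem 3.2.** Choose five columns whose values $d_e$ are the resistances of the 5-cycle with unit weights. These are $4/5$ for adjacent nodes and $6/5$ for the others. Such columns exist because resistances are squared Euclidean distances. The cycle is stationary, so it is $\tilde L$.

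Add the centroid of the five columns as a bad node $z$. Then $d_{uz}=2/5$ for all $u$. The star centered at $z$ with weights $5/2$ has $R_{uz}=2/5$ and $R_{uv}=4/5\le d_{uv}$, so it is $\hat L$. Its reduction is the complete graph with weights $1/2$. The two traces equal $5$ and $4$, and therefore $\Delta=5+4-8=1$.

For general $k$, place $k$ copies in orthogonal subspaces, sharing one good node at the origin. Squared distances and resistances both add across the shared node. The glued graphs are therefore stationary, and $\Delta=k$.

**Trimming whole samples fails for $k=b=1$.** The estimator of Vargas Vieyra (2022) replaces $d_e$ in (4) by $d_e^H=\hat g^{-1}\sum_{i\in H}(\nabla_eX)_i^2$. It minimizes over $w$ and over sets $H$ of $\hat g$ samples, subject to an upper bound on $\|\mathcal Lw\|_1$. We show that its global minimizer has breakdown probability $1$, for any choice of the tuning parameters.

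Fix a good node $u$ and the bad node $z$. Starting from $Y$, add a large $t$ to entry $(1,u)$, and add $t'$ to the entries $(i,z)$ with $i>\hat g$. For a given $w$, let $\mathcal T$ be the spanning tree with the largest product of weights. By the matrix-tree theorem and the inequality $wd-\log w\ge\log d$, the objective is at least

$$\sum_{e\in\mathcal T}\log d_e^H-p\log p.$$

Every spanning tree has an edge at $z$. So if $H\ne\{1,\dots,\hat g\}$, this bound tends to infinity with $t'$, uniformly in $w$. For $H=\{1,\dots,\hat g\}$, the objective does not depend on $t'$. For large $t'$, the minimizer therefore keeps the bad sample.

Scaling $w$ down preserves feasibility, so optimality gives $\sum_e\hat w_ed^H_e\le p-1$. The weighted degree of $u$ is then $O(t^{-2})$. Each $R_{uv}(\hat L)$ is at least the reciprocal of this degree, so $\Delta_U\to\infty$ as $t\to\infty$, by (3).

**The dimensions of the patient data.** That experiment has $n=32$ and trims $b=3$ features. For Gaussian data of this shape, Theorem 3.4 says that Algorithm 1 does not break down with eight corrupted patients. With nine, every estimator breaks down with probability at least $1/11$.

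## A. Useful lemmas

Assumption 3.5 holds in this appendix and the next. Put $\delta=\sqrt{\log p/n}\le\gamma/16$ and $N=\lceil1/\delta\rceil$. For $a\perp\mathbf 1$, let $s(a)^2=a^\top L_\star^+a$.

**Lemma A.1.** *With probability at least $1-p^{-3}$, the following hold.*

1. *$|T_0(\nabla_eY)-R^\star_e|\le C\delta R_e^\star$ for all $e$.*
2. *$\frac1n\sum_{i\in A}(\nabla_eY)_i^2\le C\eta R_e^\star$ for all $e$ and all $A$ with $|A|\le2b$.*
3. *$T_{(k+2)b}(Ya)\ge\gamma^3s(a)^2/512$ whenever $a$ is the difference of two probability vectors with entries in $\frac1N\mathbb Z$.*

*Proof.* We use $P(|\chi^2_m-m|>2\sqrt{mt}+2t)\le2\exp(-t)$ (Laurent & Massart, 2000). For item 1, take $m=n$ and $t=7\log p$. For item 2 with $b\ge1$, take $m=2b$ and $t=\log\binom n{2b}+7\log p$. A union bound over pairs and sets shows that these two items fail with total probability at most $p^{-4}$.

For a fixed $a\ne0$, the vector $Ya/s(a)$ is standard Gaussian. The number of its entries in $[-\gamma/16,\gamma/16]$ is binomial with mean at most $\gamma n/16$. By Chernoff's bound, this number reaches $\gamma n/2$ with probability at most $\exp(-\gamma n/2)$. Otherwise, every set of at least $\gamma n$ entries contains at least $\gamma n/2$ entries outside that interval, which gives item 3 for $a$.

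There are at most $p^{2N}\le\exp(4\delta n)\le\exp(\gamma n/4)$ such vectors $a$. Item 3 therefore fails with probability at most $\exp(-\gamma n/4)\le p^{-64}$. □

We work on this event, which depends only on $Y$. For a probability vector $\pi$ on the nodes, define

$$\sigma_\pi^2=\frac12\sum_{u,v}\pi_u\pi_vR^\star_{uv},\qquad\xi_u=Y_u-Y\pi.$$

Item 1 gives

$$\sum_u\pi_uT_0(\xi_u)=\frac12\sum_{u,v}\pi_u\pi_vT_0(Y_u-Y_v)\in\big[(1-C\delta)\sigma_\pi^2,\ (1+C\delta)\sigma_\pi^2\big].\tag{7}$$

By Jensen's inequality, $\xi_{iu}^2\le\sum_v\pi_v(Y_{iu}-Y_{iv})^2$. So item 2 gives, for any sets $A_u$ of size at most $2b$,

$$\frac1n\sum_u\pi_u\sum_{i\in A_u}\xi_{iu}^2\le C\eta\sigma_\pi^2.\tag{8}$$

**Lemma A.2.** *For all probability vectors $\pi,\pi'$,*

$$T_{(k+2)b}\big(Y(\pi-\pi')\big)\ge\frac{\gamma^3}{2048}\,s(\pi-\pi')^2-C\delta(\sigma_\pi^2+\sigma_{\pi'}^2).$$

*Proof.* We use Maurey's sampling argument (Pisier, 1981). Let $\bar\pi$ be the empirical law of $N$ independent draws from $\pi$. With $Y$ fixed, $\mathbb E\,s(\bar\pi-\pi)^2=\sigma_\pi^2/N$. By (7), $\mathbb E\,T_0(Y(\bar\pi-\pi))\le C\sigma_\pi^2/N$. Hence some realization makes both quantities at most $C\delta\sigma_\pi^2$. Choose $\bar\pi'$ in the same way.

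Set $a=\pi-\pi'$ and $\bar a=\bar\pi-\bar\pi'$. For every $m$,

$$T_m(Ya)\ge\tfrac12T_m(Y\bar a)-T_0\big(Y(\bar a-a)\big),\qquad s(\bar a)^2\ge\tfrac12s(a)^2-s(\bar a-a)^2.$$

Now apply item 3 of Lemma A.1 to $\bar a$. □

**Lemma A.3.** *For every probability vector $\pi$ and every $x\in\mathbb R^n$,*

$$\sum_u\pi_uT_b\big((x-Y_u)^\circ\big)\ge(1-C\eta)\sigma_\pi^2+\tfrac12T_b\big((x-Y\pi)^\circ\big).$$

*Proof.* Let $B_u$ be the set discarded in the term indexed by $u$. Put

$$t=x-Y\pi,\qquad\alpha_i=\sum_{u:\,i\notin B_u}\pi_u,\qquad\beta_i=\sum_{u:\,i\notin B_u}\pi_u\xi_{iu}.$$

The left side equals

$$\frac1n\sum_{i\notin B}(\alpha_it_i^2-2\beta_it_i)+\frac1n\sum_u\pi_u\sum_{i\notin B\cup B_u}\xi_{iu}^2.$$

The second term is at least $(1-C\eta)\sigma_\pi^2$, by (7) and (8). For the first term we use $\alpha_it_i^2-2\beta_it_i\ge\alpha_it_i^2/2-2\beta_i^2/\alpha_i$, with the convention $0/0=0$. We have

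$$\frac1n\sum_{i\notin B}\alpha_it_i^2=\sum_u\pi_u\frac1n\sum_{i\notin B\cup B_u}t_i^2\ge T_b(t^\circ).$$

It remains to show that $\frac1n\sum_i\beta_i^2/\alpha_i\le C\eta\sigma_\pi^2$. Since $\sum_i(1-\alpha_i)\le b$, the set $A=\{i:\alpha_i<1/2\}$ has at most $2b$ elements.

For $i\in A$, Cauchy–Schwarz gives $\beta_i^2/\alpha_i\le\sum_u\pi_u\xi_{iu}^2$.

For $i\notin A$, the identity $\sum_u\pi_u\xi_{iu}=0$ gives $\beta_i=-\sum_{u:\,i\in B_u}\pi_u\xi_{iu}$. Hence

$$\frac{\beta_i^2}{\alpha_i}\le\frac{1-\alpha_i}{\alpha_i}\sum_{u:\,i\in B_u}\pi_u\xi_{iu}^2\le\sum_{u:\,i\in B_u}\pi_u\xi_{iu}^2.$$

Apply (8) once with $A_u=A$ and once with $A_u=B_u$. □

## B. Proof of Theorem 3.6

Subtracting a constant from each row of $X$ changes nothing. We may therefore assume that $X_{iu}=Y_{iu}$ for $i\notin B$ and $u\in U$. Write $\Sigma=(L_\star^U)^+$.

**Step 1: splitting the reduced Laplacian.** For $z\in Z$, let $D_z=\sum_{u\in U}\hat w_{uz}$. When $D_z>0$, let $\pi_z$ be the probability vector $(\hat w_{uz}/D_z)_{u\in U}$, extended by zero when needed. Sums involving $\pi_z$ run over these $z$ only.

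Form an auxiliary network on $Z$ with the weights $\hat w_{zz'}$. For each $z$ with $D_z>0$, attach a new terminal to $z$ by an edge of weight $D_z$. Since $\hat w$ is connected, every component of this network contains a terminal. Reduce each component that has at least two terminals onto its terminals. Denote the resulting weights by $c_{zz'}$, with $c_{zz'}=0$ across components. Reduction does not increase diagonal entries, so

$$\sum_{z'}c_{zz'}\le D_z.\tag{9}$$

For $x\in\mathbb R^U$ and $f\in\mathbb R$,

$$\sum_{u\in U}\hat w_{uz}(x_u-f)^2=D_z\sum_u\pi_{zu}(x_u-\pi_z^\top x)^2+D_z(f-\pi_z^\top x)^2.$$

Substitute this into (2) and minimize over the values on $Z$. This gives $\hat L^U=L_0+L_1$, where

$$x^\top L_0x=\sum_{e\subseteq U}\hat w_e(\nabla_ex)^2+\sum_zD_z\sum_u\pi_{zu}(x_u-\pi_z^\top x)^2,$$

$$L_1=\sum_{z<z'}c_{zz'}(\pi_z-\pi_{z'})(\pi_z-\pi_{z'})^\top.$$

Both matrices are positive semidefinite, and $L_1$ has rank at most $k$. Put

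$$t_0=\operatorname{Tr}(L_0\Sigma)=\sum_{e\subseteq U}\hat w_eR^\star_e+\sum_zD_z\sigma_{\pi_z}^2,\qquad t_1=\operatorname{Tr}(L_1\Sigma)=\sum_{z<z'}c_{zz'}\,s(\pi_z-\pi_{z'})^2.$$

**Step 2: bounding the trimmed energy from below.** By (5) and (6), $p-1\ge\sum_e\hat w_eT_b(\nabla_eX^\circ)$. For $e\subseteq U$, items 1 and 2 of Lemma A.1 give

$$T_b(\nabla_eX^\circ)\ge T_{2b}(\nabla_eY)\ge(1-C\eta)R_e^\star.$$

For the edges from $z$ to $U$, apply Lemma A.3 with $x=X_z$ and $\pi=\pi_z$. Together these bounds yield

$$p-1\ge(1-C\eta)t_0+\frac12\Big[\sum_zD_zT_b\big((X_z-Y\pi_z)^\circ\big)+\sum_{e\subseteq Z}\hat w_eT_b(\nabla_eX^\circ)\Big].$$

The bracket is the trimmed energy of the auxiliary network, with column $X_z^\circ$ at $z$ and column $(Y\pi_z)^\circ$ at its terminal. Each component has at most $k$ nonterminal nodes. By Lemma 3.1 and (6), the bracket is at least

$$\sum_{z<z'}c_{zz'}\,T_{(k+2)b}\big(Y(\pi_z-\pi_{z'})\big).$$

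By Lemma A.2 and (9), this is at least $\gamma^3t_1/2048-C\delta t_0$. With $\theta=\gamma^3/4096$ and a universal constant $C_1$, we conclude that

$$p-1\ge(1-C_1\eta)\,t_0+\theta t_1.\tag{10}$$

**Step 3: absorbing the low rank part.** Suppose first that $C_1\eta\le1/2$. Then (10) gives $t_0\le2p$, and hence

$$\operatorname{Tr}(\hat L^U\Sigma)=t_0+t_1\le q+k+2C_1\eta p+(1-\theta)t_1.$$

Since $0\preceq L_1\preceq\hat L^U$ and $L_1$ has rank at most $k$, Weyl's monotonicity theorem bounds $t_1$ by the sum of at most $k$ eigenvalues $\nu_j$ of $\hat L^U\Sigma$. As $\nu\le\varphi(\nu)+2$ and $\varphi\ge0$, it follows that

$$t_1\le\Delta_U+2k.$$

Add the second bound of Lemma 3.3, where $\rho_+\le1+C\delta$. We obtain

$$\Delta_U\le k+C\eta p+\lambda\|w_\star\|_1+(1-\theta)(\Delta_U+2k).$$

Therefore $\theta\Delta_U\le3k+C\eta p+\lambda\|w_\star\|_1$.

Suppose instead that $C_1\eta>1/2$. Item 3 of Lemma A.1 gives $\rho_-\ge\gamma^3/512$. Lemma 3.3 then yields $\Delta_U\le C\gamma^{-3}\eta p+\lambda\|w_\star\|_1$ directly.

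In both cases the first claim follows, because $\eta\le1$ and $p\le2q+k$.

Finally, let $k>q$ and $\lambda=0$. The two traces in Lemma 3.3 are at most $1024\gamma^{-3}k$ and $Cq$. Rescaling multiplies them by $\sqrt{q/k}$ and $\sqrt{k/q}$ respectively, which proves the second claim. □

## C. Proof of Lemma 3.1

The case $k=0$ is trivial. Otherwise let $L=\mathcal Lw$ and $G=L_{ZZ}^{-1}$. Square brackets denote principal submatrices, and an empty determinant equals $1$. For a path $Q$, let $w(Q)$ be the product of its edge weights.

The path expansion of an inverse matrix (Jones & West, 2005), followed by Jacobi's identity for complementary minors, gives

$$G_{zz'}=\sum_Qw(Q)\frac{\det L[Z\setminus Q]}{\det L[Z]}=\sum_Qw(Q)\det G[Q].$$

Here $Q$ ranges over the self-avoiding paths from $z$ to $z'$ inside $Z$. For distinct $u,v\in U$ we have $w^U_{uv}=w_{uv}+\sum_{z,z'}w_{uz}G_{zz'}w_{z'v}$. Therefore

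$$w^U_{uv}=\sum_{P\in\mathcal P_{uv}}\mu(P),\qquad\mu(P)=w(P)\det G[P\cap Z]\ge0,\tag{11}$$

where $\mathcal P_{uv}$ is the set of self-avoiding paths from $u$ to $v$ with interior in $Z$. These are the path weights of loop-erased random walk (Lawler & Limic, 2010). Each such path has at most $k+1$ edges.

Let $B_e$ be the set discarded in $T_b(\nabla_eX)$, and put $B_P=\bigcup_{e\in P}B_e$. Then $|B_P|\le(k+1)b$.

Fix a sample $i$ and $t\in(0,1)$. Define $w'_e=tw_e$ if $i\in B_e$, and $w'_e=w_e$ otherwise. The graph stays connected and $L'_{ZZ}\preceq L_{ZZ}$. Hence $G'\succeq G$, and every principal minor of $G'$ is at least the corresponding minor of $G$. If $i\notin B_P$, then $w'(P)=w(P)$, so $\mu'(P)\ge\mu(P)$.

Applying (2) and (11) to $w'$, we obtain

$$\sum_ew'_e(\nabla_eX)_i^2\ge\sum_{e\subseteq U}\ \sum_{P\in\mathcal P_e:\ i\notin B_P}\mu(P)\,(\nabla_eX)_i^2.$$

Let $t\to0$ and average over $i$. The left side becomes $\sum_ew_eT_b(\nabla_eX)$. On the right side, each path $P\in\mathcal P_e$ contributes at least $\mu(P)\,T_{(k+1)b}(\nabla_eX)$. Summing with (11) finishes the proof. □

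## D. Proofs of the Lower Bounds

Both proofs construct one data distribution that has several explanations.

Partition $V$ into groups and let $W$ be a random $n\times p$ matrix. Obtain $X^M$ from $W$ by adding, in each row and for each group, an independent $\mathcal N(0,M)$ offset to all entries of that group.

Call $(B,Z)$, with $|B|\le b$ and $|Z|=k$, an *explanation* if two conditions hold:

- Each group has at most two good nodes. When it has two, we call them its *good pair*.
- The variables $(\nabla_eW)_i$, over all good pairs $e$ and all $i\notin B$, are independent with laws $\mathcal N(0,\tau_e)$, where $\tau_e>0$.

**Lemma D.1.** *For each explanation and each $M$, there are a Laplacian $L_\star$ and an adversary using $(B,Z)$ whose output is within total variation distance $o(1)$ of $X^M$ as $M\to\infty$. Under $L_\star$, the differences across good pairs are independent, and $R^\star_e=\tau_e$ for these pairs.*

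*Proof.* Choose a representative in each group, taking a good node whenever possible. Form $W'$ by subtracting the representative's column from every column in its group. Given $W$, replacing $W$ by $W'$ shifts the Gaussian offsets by an amount that does not depend on $M$. By dominated convergence, the law of the output changes by $o(1)$ in total variation.

Suppose there are $g$ groups. Let $L_\star$ contain the complete graph on the representatives, with weights $1/(gM)$. Differences between representatives then have the same law as differences of independent $\mathcal N(0,M)$ variables. Attach every other node to its representative by a single edge, with resistance $\tau_e$ if the node is good and resistance $1$ otherwise.

On the rows outside $B$, the differences within $U$ now have the same joint law under $Y$ as under $W'$ with its offsets. The adversary samples the latter matrix conditionally on these differences. □

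**Proof of Theorem 3.4(b).** Let $m=\lceil n/b\rceil$, so that $2\le m\le k+2$. Partition the samples into sets $B_0,\dots,B_{m-1}$ of size at most $b$.

Take one group of $m$ nodes, arranged in a cycle with links $e_0,\dots,e_{m-1}$. For $m=2$ the two links join the same pair. All other groups are singletons, on which $W=0$. Given $K$, set $\tau_0=m^2(K+2)^2$, and $\tau_j=1$ for $j\ge1$.

Generate the rows independently. In a row of $B_j$, draw the differences across the links $e_l$ with $l\ne j$ independently from $\mathcal N(0,\tau_l)$. These links form a spanning path of the group, so they determine the row once one entry is set to zero.

Each $j$ gives an explanation. The bad samples are $B_j$ and the good pair is $e_j$. The bad nodes are the other $m-2$ cycle nodes together with $k+2-m$ singletons.

Let $E_j$ be the event that $R_{e_j}(\hat L)/\tau_j\in[1/(K+2),K+2]$. If all these events held, the triangle inequality for $\sqrt R$ would give

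$$m\sqrt{K+2}\le\sqrt{R_{e_0}(\hat L)}\le(m-1)\sqrt{K+2},$$

which is impossible. So on the data $X^M$, some $E_j$ fails with probability at least $1/m$. Lemma D.1 and (3) now give $\sup P(\Delta_U>K)\ge1/m$ for every $K$. Only the triangle inequality for standard deviations was used, so this bound also holds for estimators that return an arbitrary covariance matrix.

For the upper bound, choose a row uniformly at random and apply Algorithm 1 to it, with no trimming and $\lambda=0$. The row is bad with probability at most $b/n$. Otherwise Lemma 3.3 applies with one sample and no bad samples. In that case $\rho_-$ and $\rho_+$ lie between the smallest and the largest of the $\chi_1^2$ variables $(\nabla_eY)_i^2/R_e^\star$. A union bound over $i$ and $e$ controls these uniformly in $L_\star$. □

**Proof of Theorem 3.7.** Put

$$\ell=\min\Big\{k,\Big\lfloor\frac{q+1}2\Big\rfloor\Big\},\qquad h=1+\Big\lfloor\frac k\ell\Big\rfloor\ge2.$$

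Take $\ell$ groups of $h+1$ nodes, which we call lines. The remaining nodes are singletons, on which $W=0$. In each row, each line takes the values $0,\zeta,2\zeta,\dots,h\zeta$, with an independent standard Gaussian $\zeta$.

Draw an explanation at random, independently of the data, as follows. In each line, with probability $1/2$ the good pair consists of the two endpoints, so that $\tau_e=h^2$. Otherwise it is a uniformly chosen consecutive pair, so that $\tau_e=1$. The other $\ell(h-1)\le k$ nodes of the lines are bad. Since $2\ell\le q+1$, there are enough singletons to complete $Z$ to size $k$.

Fix any Laplacian $\hat L$ and one line. Let $\bar R$ be the mean fitted resistance of its consecutive pairs. Since resistance is a metric, the fitted resistance between the endpoints is at most $h\bar R$. So either $\bar R\ge\sqrt h$, or the endpoints satisfy $R_e(\hat L)/\tau_e\le1/\sqrt h$. The function $\varphi$ is convex, is minimized at $1$, and satisfies $\varphi(t)=\varphi(1/t)$. In both cases the average over the random good pair therefore satisfies

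$$\mathbb E\,\varphi\big(R_e(\hat L)/\tau_e\big)\ge\varphi_h/2,\qquad\text{where }\varphi_h=\varphi(\sqrt h).$$

Each candidate pair has probability at least $1/(2h)$, so this remains true when $\varphi$ is capped at $h\varphi_h$. Let $F$ be the sum of the capped values over the good pairs of all lines. Then $\mathbb EF\ge\ell\varphi_h/2$ and $F\le\ell h\varphi_h$. It follows that

$$P(F\ge\ell\varphi_h/4)\ge\frac1{4h}.\tag{12}$$

We next check that $\Delta_U\ge F$ under the Laplacian of Lemma D.1. Let $\Sigma=(L_\star^U)^+$, and let $\mathbf e_u$ denote a coordinate vector. The vectors $\Sigma^{1/2}(\mathbf e_u-\mathbf e_v)/\sqrt{\tau_{uv}}$ associated with the good pairs are orthonormal. The matrix $(L_\star^U)^{1/2}(\hat L^U)^+(L_\star^U)^{1/2}$ has nonzero eigenvalues $1/\nu_j$, and its quadratic form on these vectors equals $R_{uv}(\hat L)/\tau_{uv}$. Jensen's and Bessel's inequalities then give

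$$F\le\sum_j\varphi(1/\nu_j)=\Delta_U.$$

Apply (12) to the estimate computed from $X^M$. There are finitely many explanations, so Lemma D.1 applies uniformly to them. For large $M$, one of them gives $\Delta_U\ge\ell\varphi_h/4$ with probability at least $1/(5h)$.

Finally, $\varphi_h=\sqrt h\,(1-h^{-1/2})^2\ge\sqrt h/12$, while $h\ge k/\ell$ and $\ell\ge\min\{k,q\}/2$. Hence

$$\frac{\ell\varphi_h}4\ge\frac{\sqrt{k\ell}}{48}\ge\frac{\min\{k,\sqrt{kq}\}}{68}.$$

We always have $h\le p$, and $h\le3$ when $k\le q$. This gives the stated probabilities. □
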